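# Aggregating Formal Explanations: When Local Reasons Add Up to a Global One

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal explainability offers *local* reasons, which concern one prediction, and *global* reasons, which concern a whole model. We ask whether a model with short local explanations must also have a short global one. We prove that it must, for every classifier over independent features, provided that the type of reason changes. If the local *sufficient* reasons have size $k$, then the $\lceil k^2/(4\epsilon)\rceil$ features they use most often form a global *contrastive* reason whose value is within $\epsilon$ of the maximum. This size is optimal up to a factor $O(\log k)$. For *probabilistic* local reasons, the answer changes abruptly with their confidence $\delta$. At $\delta=1-2.07^{-k}$, the same guarantee holds under every independent distribution, up to an error exponentially small in $k$. In contrast, at $\delta=1-1.99^{-k}$, no bound in terms of $k$ exists, even over uniform bits. Whenever our guarantee applies, a global reason of size $O(k^2/\epsilon)$ can be found in randomized polynomial time without computing any local reason.

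## 1 Introduction

Bassan, Huang and Katz (2026) express local and global, sufficient and contrastive reasons through a common family of value functions. They show that the global functions have structure that the local ones lack, and that this makes global reasons easier to compute. Their comparison concerns running time. We compare the two settings in terms of *size*:

> If every prediction of a model has a short explanation, does the model itself have one?

**From local to global reasons.** A natural way to describe a model is to collect local explanations and rank the features by how often they appear. It is not evident that this ranking certifies anything. Each input may use its own few features, so all features can matter although every local reason is tiny. In the non-probabilistic setting, Bassan, Amir and Katz (2024) relate global contrastive reasons to hitting sets of local sufficient reasons. That duality concerns whether a prediction *can* be changed. It does not say how *likely* a change is, which is what the probabilistic value function measures.

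**From exact to probabilistic reasons.** Local reasons are often required to preserve the prediction only with probability $\delta$ (Ribeiro et al., 2018; Wäldchen et al., 2021). This creates a new obstacle, since one input can then satisfy reasons for two different classes. We determine, nearly exactly, the confidence at which such conflicts become rare.

### Our Contributions

1. We prove that the most frequent features of local sufficient reasons form a near-optimal global contrastive reason, and we determine how many are needed up to a logarithmic factor (Theorem 1). The bound does not depend on the model, the marginals, or the number of features or classes.
2. Our main technical result extends this to confidence $1-b^{-k}$ for every $b>\frac54\sqrt e\approx2.061$ (Theorem 2). In contrast, aggregation fails completely for every $b<2$ (Theorem 3). In two special cases we show that the critical base is exactly $2$ (Proposition 3).
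3. We show that the mere existence of short local reasons lets a greedy algorithm find a short global reason using black-box evaluations (Theorem 4).

The main text states the results. The appendix contains all proofs and a comparison with earlier work.

## 2 Preliminaries

**Setting.** A model is any function $f:\mathbb F\to[c]$, where $\mathbb F=\mathcal X_1\times\dots\times\mathcal X_n$ and each $\mathcal X_i$ is finite. Unless stated otherwise, the distribution $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_n$ is independent and has full support. Feature values may have arbitrarily small probabilities.

**Value functions.** We use those of Bassan, Huang and Katz (2026):

$$
v^\ell_{\rm suff}(S;x)=\Pr_z\big[f(z)=f(x)\mid z_S=x_S\big],\qquad v^g_{\rm suff}(S)=\mathbb E_x\,v^\ell_{\rm suff}(S;x),\qquad v^g_{\rm con}(S)=1-v^g_{\rm suff}(\bar S).
$$

A set is a $\delta$-reason of a given type if its value is at least $\delta$. Under independence, $v^g_{\rm con}(S)$ is the probability that resampling $S$ changes the prediction, and it is monotone and submodular (their Propositions 2 and 4). Its maximum is therefore $v^g_{\rm con}([n])$, and we measure a set by

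$$
\operatorname{gap}(S)=v^g_{\rm con}([n])-v^g_{\rm con}(S).
$$

**Explainers.** A *$\delta$-explainer* $R$ assigns a local $\delta$-sufficient reason $R(x)$ to every input $x$. Its *size* is $\max_x|R(x)|$. The *frequency* of feature $i$ is $q_i=\Pr_x[i\in R(x)]$, so the *average size* is $\sum_iq_i$. We write $S_m$ for the $m$ most frequent features, with $S_m=[n]$ if $m\ge n$.

**Cubes.** A *cube* is a set $[x]_I=\{z:z_I=x_I\}$, and its size is $|I|$. The cube of an input $x$ is $[x]_{R(x)}$.

## 3 Aggregating Non-Probabilistic Reasons

We first isolate the property of an explainer that controls aggregation.

**Definition 1.** For a colouring $\chi:[c]\to\{0,1\}$, let $A_j^\chi$ be the union of the cubes of all inputs $x$ with $\chi(f(x))=j$. The *conflict mass* of $R$ is $\mu(R)=\max_\chi\mathcal D(A_0^\chi\cap A_1^\chi)$.

**Proposition 1.** *For every explainer $R$ and every $S\subseteq[n]$,*

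$$
\operatorname{gap}(S)\le\sum_{i\notin S}q_i^2+4\mu(R).
$$

*If $R$ has average size at most $k$, then $\operatorname{gap}(S_m)\le k^2/(4m)+4\mu(R)$ for every $m\ge1$.*

The proof applies the dual BKR inequality of Kahn, Saks and Smyth (2011). Exact reasons have no conflicts, which gives the first half of the next theorem.

**Theorem 1.** *If $f$ has a $1$-explainer of average size at most $k$, then its $\lceil k^2/(4\epsilon)\rceil$ most frequent features have gap at most $\epsilon$.*

*Conversely, for every integer $k\ge5$ and every $0<\epsilon\le1/15$, there are a model and an independent distribution with a $1$-explainer of size $k$ such that every set of gap at most $\epsilon$ has more than $(k-1)^2/(30\epsilon\log_2k)$ features.*

For example, a decision tree with $s$ leaves has average depth at most $\log_2s$ over uniform bits. It therefore has a near-optimal global contrastive reason of size $O(\log^2s/\epsilon)$.

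Both the change of reason type and the independence assumption are needed.

**Proposition 2.**

1. *For every $M$, some model over independent features has a $1$-explainer of size $2$, while $v^g_{\rm suff}(S)\le\frac12+\frac{|S|}{2M}$ for all $S$.*
2. *For every $n\ge4$, some model over an empirical distribution has a $1$-explainer of size $2$ on its support and $v^g_{\rm con}([n])=\frac12$, while $v^g_{\rm con}(S)=0$ whenever $|S|\le n-3$.*

## 4 Aggregating Probabilistic Reasons

By Proposition 1, it suffices to bound the conflict mass. Over uniform bits this is easy, because two intersecting cubes of size $k$ share at least a $2^{-k}$ fraction of each. Under general marginals that fraction can be arbitrarily small. Nevertheless, almost the same confidence is enough.

**Theorem 2.** *For every $b>\frac54\sqrt e$ there is $\gamma>0$, depending only on $b$, with the following property. For every model and every independent distribution, each $\delta$-explainer of size at most $k$ with $\delta\ge1-b^{-k}$ satisfies*

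$$
\mu(R)\le6(1-\delta)^\gamma\qquad\text{and hence}\qquad\operatorname{gap}(S_m)\le\frac{k^2}{4m}+24(1-\delta)^\gamma .
$$

The proof has to use the reasons of both colours together. To see why, take many rare bits with $k+k^{2/3}$ ones in expectation, and let $U$ be the event that at most $k+2k^{2/3}$ ones occur. Almost every input lies in $U$ and has at least $k$ ones. Yet fixing $k$ ones gives $U$ probability only $e^{-k+o(k)}$. Thus, for $b<e$, confident reasons for a single class can cover almost all of the other class.

We instead start from an input that satisfies two opposing reasons, keep both reasons fixed, and resample a fifth of the remaining features. We show that each reason predicts the label of the resulting input with high probability. Since they cannot both be right, such inputs are rare.

A slightly lower confidence destroys the guarantee altogether.

**Theorem 3.** *Let $1<b<2$ and $\epsilon>0$, and let $k$ be sufficiently large. For every $m$, some model over uniform bits has a $(1-b^{-k})$-explainer of size at most $k$ and $v^g_{\rm con}([n])=\frac12$, while $v^g_{\rm con}(S)\le\epsilon$ whenever $|S|\le m$.*

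The critical base therefore lies between $2$ and $2.061$. In two settings we determine it exactly.

**Proposition 3.**

1. *Over uniform bits, every $\delta$-explainer of size at most $k$ with $\delta>1-2^{-k-1}$ has $\mu(R)=0$.*
2. *Suppose there are two classes, and the reasons for one of them are exact. Then Theorem 2 holds for every $b>2$, under every independent distribution. In contrast, for every $1<b<2$, achieving gap $\frac14$ can require $2^{\Omega(k)}$ features.*

## 5 Computational Complexity Results

Ranking by frequency requires local reasons, and finding short ones is intractable for neural networks (Barceló et al., 2020; Wäldchen et al., 2021). Submodularity removes this requirement. We use a sampled version of the forward greedy search of Bassan, Huang and Katz (2026).

**Algorithm 1: Greedy Global Contrastive Search**

*Input:* black-box access to $f$, a sampler for $\mathcal D$, and parameters $k\ge1$ and $\epsilon\in(0,1)$.

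1. Set $S\leftarrow\emptyset$.
2. Repeat $\min\{n,\lceil4k^2/\epsilon\rceil\}$ times: estimate $v^g_{\rm con}(S\cup\{i\})$ within $\epsilon^2/(8k^2)$ for every $i\notin S$, and add a feature with the largest estimate.
3. Return $S$.

**Theorem 4.** *Suppose $f$ has an explainer $R$ of average size at most $k$, which is not given to the algorithm. With probability at least $1-\beta$, Algorithm 1 returns a set of gap at most $\epsilon+4\mu(R)$. It uses $\operatorname{poly}(n,k,1/\epsilon,\log(1/\beta))$ samples, evaluations and other operations.*

## 6 Limitations and Future Work

Three questions remain open.

1. Is the critical base exactly $2$ for all independent distributions? We expect so, but prove only the upper bound $\frac54\sqrt e$.
2. Can the logarithmic factor between the two bounds of Theorem 1 be removed?
3. Can Theorem 2 be made useful for small $k$? Our exponent $\gamma$ is small, so the theorem is mainly asymptotic.

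## 7 Conclusion

Over independent features, short local sufficient reasons force a short global contrastive reason, which can be found by counting features or by greedy search. This remains true for probabilistic reasons once each feature in the size budget divides the error probability by a little more than two. If the factor is less than two, local brevity places no limit on global size.

## References

- N. Bansal, S. Lovett, M. Sinha (2026). An average-case Talagrand inequality with applications to quantum speedups. arXiv:2612.10644.
- P. Barceló, M. Monet, J. Pérez, B. Subercaseaux (2020). Model interpretability through the lens of computational complexity. NeurIPS.
- S. Bassan, G. Amir, G. Katz (2024). Local vs. global interpretability: A computational complexity perspective. arXiv:2406.02981.
- S. Bassan, X. Huang, G. Katz (2026). Unifying formal explanations: A complexity-theoretic perspective. arXiv:2602.18160.
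- M. Ben-Or, N. Linial (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS.
- I. Benjamini, O. Schramm, D. Wilson (2005). Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. STOC.
- G. Biradar, Y. Izza, E. Lobo, V. Viswanathan, Y. Zick (2024). Axiomatic aggregations of abductive explanations. arXiv:2310.03131.
- K. Clarkson, P. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.
- L. Goldstein, Y. Rinott (2007). Functional BKR inequalities, and their duals, with applications. Revised as arXiv:1508.07267.
- J. Kahn, M. Saks, C. Smyth (2011). The dual BKR inequality and Rudich's conjecture. *Combinatorics, Probability and Computing* 20.
- F. Koriche, L. Bounia (2026). Learning global probabilistic explanations. arXiv:2611.29493.
- S. Lovett, K. Wu, J. Zhang (2020). Decision list compression by mild random restrictions. arXiv:1909.10658.
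- K. Marton (1996). A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6.
- R. O'Donnell, M. Saks, O. Schramm, R. Servedio (2005). Every decision tree has an influential variable. FOCS.
- M. Ribeiro, S. Singh, C. Guestrin (2018). Anchors: High-precision model-agnostic explanations. AAAI.
- C. Smyth (2002). Reimer's inequality and Tardos' conjecture. STOC.
- S. Wäldchen, J. Macdonald, S. Hauch, G. Kutyniok (2021). The computational complexity of understanding binary classifier decisions. *JAIR* 70.

# Appendix

Appendix A discusses related work. Appendices B–H contain the proofs, in the order of the main text.

## A Extended Related Work

**Formal XAI.** Biradar et al. (2024) aggregate the sufficient reasons of a single input into importance scores. Koriche and Bounia (2026) find near-optimal global *sufficient* reasons of a prescribed size in fixed-parameter time. Our question is instead when a short global reason must exist.

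**Certificates.** Exact sufficient reasons are the certificates of query complexity. Benjamini, Schramm and Wilson (2005) bound variance through the overlap of two independent runs of a decision tree, and Proposition 1 builds on that idea. Smyth (2002) used the dual BKR inequality to relate approximate certificates to decision trees. O'Donnell et al. (2005) show that shallow trees have an influential variable.

The closest recent result is the averaged-certificate inequality of Bansal, Lovett and Sinha (2026, Theorem 3.1). Applied to $\mathbb E[f\mid x_{\bar S}]$, it yields gap $\epsilon$ with $O(k^3/\epsilon^{3/2})$ features, for exact reasons of size $k$ over uniform bits. Theorem 1 gives the optimal exponents under all independent distributions. That inequality does not apply to probabilistic reasons.

**Techniques.** The erasure argument in Lemma 2 follows the sampling method of Clarkson and Shor (1989). It is also related to the analysis of decision lists under mild restrictions by Lovett, Wu and Zhang (2020). The feature-by-feature coupling is in the style of Marton (1996). Our examples use the tribes function of Ben-Or and Linial (1985).

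## B Proof of Proposition 1

We use the following published inequality.

**Lemma 1** (Kahn, Saks and Smyth, 2011; see also Goldstein and Rinott, 2007, Theorem 1.5). *Let $A,B$ be events in a finite product probability space, and let $x,z$ be independent samples. The probability that there are disjoint sets $I,J$ with $[x]_I\subseteq A$ and $[z]_J\subseteq B$ is at most $\Pr(A\cap B)$.*

*Proof of Proposition 1.* Let $x,z\sim\mathcal D$ be independent, let $x'=(z_S;x_{\bar S})$, and let $E$ be the event $R(x)\cap R(z)\subseteq S$. A union bound gives $\Pr[\neg E]\le\sum_{i\notin S}q_i^2$.

Fix a colouring $\chi$, and write $g=\chi\circ f$ and $A_j=A_j^\chi$. Condition on $x_S$ and $z_S$. On the remaining features, define

$$
A=\{w:(x_S;w)\in A_1\},\qquad B=\{w:(z_S;w)\in A_0\}.
$$

If $g(x)=1$, $g(z)=0$ and $E$ holds, then $R(x)\setminus S$ and $R(z)\setminus S$ are disjoint sets as in Lemma 1. Applying the lemma and removing the conditioning gives

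$$
\Pr[g(x)=1,\ g(z)=0,\ E]\le\Pr[x\in A_1,\ x'\in A_0].
$$

Both $x$ and $x'$ have law $\mathcal D$, so the right side is at most

$$
\Pr[g(x)=1,\ g(x')=0]+\mathcal D(A_1\cap g^{-1}(0))+\mathcal D(A_0\cap g^{-1}(1)).
$$

Since $g^{-1}(j)\subseteq A_j$, the last two terms sum to $\mathcal D(A_0\cap A_1)\le\mu(R)$. Adding the same bound with the colours exchanged,

$$
\Pr[g(x)\ne g(z),\ E]\le\Pr[g(x)\ne g(x')]+2\mu(R).
$$

A uniformly random $\chi$ separates any two distinct classes with probability $\frac12$. Averaging over $\chi$ gives $\Pr[f(x)\ne f(z),E]\le v^g_{\rm con}(S)+4\mu(R)$. As $\Pr[f(x)\ne f(z)]=v^g_{\rm con}([n])$, the first claim follows.

For the second, sort the frequencies in decreasing order. For $m<n$,

$$
\sum_{i>m}q_i^2\le q_m(k-mq_m)\le\frac{k^2}{4m}.\qquad\square
$$

## C Proof of Theorem 1

For a $1$-explainer, full support implies that $f$ is constant on the cube of each input. Hence $\mu(R)=0$, and Proposition 1 gives the upper bound.

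For the lower bound, let $w=k-1\ge4$ and $M=\lfloor1/(15\epsilon)\rfloor\ge1/(30\epsilon)$. The features are a uniform selector in $[M]$ and $M$ grids of $w\times w$ bits. Each bit equals $1$ with probability $\pi=w^{-1/w}$. The model outputs $1$ if the selected grid has an all-ones row, and $0$ otherwise. A sufficient reason consists of the selector together with either an all-ones row or one zero from each row. It has size $k$.

Suppose $S$ contains at most $Mw^2/\log_2w$ grid bits. By monotonicity, we may add the selector to $S$. For a $\{0,1\}$-valued model, put $\bar f=\mathbb E[f\mid x_{\bar S}]$. Then $v^g_{\rm con}(S)=2\mathbb E[\bar f(1-\bar f)]$, so $\operatorname{gap}(S)=2\operatorname{Var}\bar f$.

Let row $r$ have $s_r$ bits in $S$, and let $H_r$ be its conditional probability of being all ones given $x_{\bar S}$. The variables $H_r$ are independent, with mean $1/w$ and variance $V_r=(\pi^{s_r}-1/w)/w$. Within one grid,

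$$
\operatorname{Var}\prod_r(1-H_r)=\prod_r\Big(\big(1-\tfrac1w\big)^2+V_r\Big)-\big(1-\tfrac1w\big)^{2w}\ge e^{-2}\sum_rV_r .
$$

Now $1-\bar f$ is the average of $M$ independent products of this form. The mean of $s_r$ over all $Mw$ rows is at most $w/\log_2w$. By convexity,

$$
\operatorname{gap}(S)\ge\frac2{e^2M}\Big(\pi^{w/\log_2w}-\frac1w\Big)=\frac2{e^2M}\Big(\frac12-\frac1w\Big)>\frac1{15M}\ge\epsilon.\qquad\square
$$

## D Proof of Proposition 2

**Part 1.** Let a uniform selector choose one of $M$ uniform bits, and let $f$ output that bit. The selector and the chosen bit are sufficient. A set consisting of the selector and $j$ bits has $v^g_{\rm suff}=\frac12+\frac j{2M}$. Monotonicity covers sets without the selector.

**Part 2.** Take the uniform distribution on the $2n$ binary vectors of weight $1$ or $n-1$, and let the weight determine the class. Any two equal bits determine the class. Every vector has two equal bits among any three positions. Thus reasons of size $2$ exist, and fixing any three features fixes the prediction. $\square$

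## E Proof of Theorem 2

### E.1 A coupling for an ordered family of cubes

Let $\mathcal A$ be an ordered family of cubes of size at most $k$, where $k$ may be any real upper bound, and let $A$ be its union. Let $W_C$ be the set of inputs whose first containing cube is $C$. For $x\in W_C$, let $I(x)$ be the set of features fixed by $C$. Fix $t\in(0,1)$.

**Potentials.** Consider a cube $C$ with $W_C\ne\emptyset$, and number its free features $1,\dots,h$. Viewing $W_C$ as a set of assignments to these features, define

$$
G_h=\mathbf 1_{W_C},\qquad G_{i-1}(x_{<i})=(1-t)\,\mathbb E_{a\sim\mathcal D_i}G_i(x_{<i},a)+t\max_aG_i(x_{<i},a).
$$

Write $G^C_0$ for the resulting number, and set $G_0^C=0$ if $W_C=\emptyset$. Whenever $G_{i-1}(x_{<i})>0$, put

$$
L_i(a)=\frac{G_i(x_{<i},a)}{\mathbb E_{a'}G_i(x_{<i},a')},\qquad u_i=\max_aL_i(a)-1\ge0 .
$$

These quantities are defined along every $x\in W_C$, and depend only on $C$ and $x_{<i}$. Note that $\mathbb E_aL_i(a)=1$.

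**Instructions.** An *instruction* for a feature is either "keep" or "write $a$". Applying one instruction per feature to $x$ produces an input $y$. Let $\theta_i=\theta(u_i)$, where $\theta$ is any function with $0\le\theta(u)\le1/(1+u)$. For $x\in A$, let $Q_x$ be the following product distribution on instructions:

- A feature in $I(x)$ is kept.
- Any other feature $i$ is kept with probability $\theta_i$, and receives "write $a$" with probability $(1-\theta_iL_i(a))\,\mathcal D_i(a)$.

**Lemma 2.** *For $x\sim\mathcal D$ and every $U\subseteq\mathbb F$,*

$$
\mathbb E\Big[\mathbf 1_A(x)\prod_{i\notin I(x)}(1+tu_i)\Big]\le(1-t)^{-k},\tag{1}
$$

$$
\mathbb E\big[\mathbf 1_A(x)\,Q_x(y\in U)\big]\le(1-t)^{-k}\max_{C\in\mathcal A}\mathcal D(U\mid C).\tag{2}
$$

*Proof.* We first show that

$$
\sum_C\mathcal D(C)\,G_0^C\le(1-t)^{-k}.\tag{3}
$$

Sample an input and erase each feature independently with probability $t$. Let $E_C$ be the event that $C$ is the first cube all of whose fixed values are present. These events are disjoint. The fixed values of $C$ are present with probability at least $(1-t)^k\mathcal D(C)$.

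Condition on their presence. Let $\tilde G_i$ be the probability of $E_C$ given the first $i$ free features, which may be erased. Erasing a free feature cannot make an earlier cube appear. Hence the value of $\tilde G_i$ when feature $i$ is erased is at least its value at any $a\in\mathcal X_i$. Backward induction gives $\tilde G_i\ge G_i$ on prefixes without erasures. Therefore $\Pr(E_C)\ge(1-t)^k\mathcal D(C)G_0^C$, which proves (3).

Next, for $W_C\neq\emptyset$, let $\nu_C$ draw the free features of $C$ in order, giving feature $i$ the law $L_i(a)\mathcal D_i(a)$. This distribution is supported on $W_C$. Since $G_i/G_{i-1}=L_i(x_i)/(1+tu_i)$, telescoping gives

$$
\mathcal D(x)\prod_{i\notin I(x)}(1+tu_i)=\mathcal D(C)\,G_0^C\,\nu_C(x)\qquad(x\in W_C).\tag{4}
$$

Summing (4) and using (3) proves (1).

Finally, draw $x\sim\nu_C$ and its instructions from $Q_x$, one feature at a time. Given all earlier values and instructions, $y_i=a$ with probability

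$$
\theta_iL_i(a)\mathcal D_i(a)+(1-\theta_iL_i(a))\mathcal D_i(a)=\mathcal D_i(a).
$$

Thus $y$ has law $\mathcal D(\cdot\mid C)$. By (4), $\mathcal D(x)\le\mathcal D(C)G_0^C\nu_C(x)$ on $W_C$. So $W_C$ contributes at most $\mathcal D(C)G_0^C\,\mathcal D(U\mid C)$ to the left side of (2), and (3) completes the proof. $\square$

### E.2 Two elementary inequalities

Define $\psi(u)=\min\{u/2,\ln(1+u)\}$.

**Lemma 3.** *For $u\ge0$ and $0<t\le\frac14$,*

$$
\psi(u)\le\frac{1+8t}{2t}\ln(1+tu),\tag{5}
$$

$$
\tfrac45(1+u)e^{-\psi(u)}+\big(\tfrac15e^{-\psi(u)}\big)^{1+u}\le1.\tag{6}
$$

*Proof.* For $u\le8$, inequality (5) follows from $\ln(1+tu)\ge tu/(1+8t)$. For $u\ge8$, it follows from

$$
\tfrac1{2t}\ln(1+tu)\ge2\ln(1+u/4)\ge\ln(1+u).
$$

Inequality (6) is immediate when $\psi(u)=\ln(1+u)$. When $\psi(u)=u/2$, it is equivalent to

$$
5^{-u}e^{-u^2/2}\le5e^{u/2}-4-4u .
$$

The right side is at least $p(u)=1-\frac32u+\frac58u^2+\frac5{48}u^3$. Since $\ln5>\frac85$ and $p(0)=1$, it suffices to show that $p(u)e^{8u/5+u^2/2}$ is increasing. Its derivative has the sign of

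$$
p'(u)+\big(\tfrac85+u\big)p(u)=\tfrac1{10}-\tfrac3{20}u-\tfrac3{16}u^2+\tfrac{19}{24}u^3+\tfrac5{48}u^4 .
$$

For $u\le\frac25$, this is at least $0.1-0.06-0.03>0$. For $u\ge\frac25$, it is at least $\frac1{10}-\frac3{20}u+\frac18u^2$, which is positive because its discriminant is negative. $\square$

For $x\in A$, write $\psi_i=\psi(u_i)$ and $\Psi(x)=\sum_{i\notin I(x)}\psi_i$. Given $\zeta\in(0,\frac12]$, choose $t\le\frac14$ so small that

$$
(1-t)^{-1}\le e^\zeta\qquad\text{and}\qquad\gamma_1:=\frac{(1+2\zeta)t}{1+8t}+\ln(1-t)>0 .
$$

This is possible because $\gamma_1=2\zeta t+O(t^2)$. By (1), (5) and Markov's inequality,

$$
\Pr\big[x\in A,\ \Psi(x)>(\tfrac12+\zeta)k\big]\le e^{-\gamma_1k}.\tag{7}
$$

### E.3 Confident reasons remain correct under noise

**Lemma 4.** *For every $b>b_0:=\frac54\sqrt e$ there is $\gamma_0>0$ with the following property. Suppose $\mathcal D(U\mid C)\le b^{-k}$ for all $C\in\mathcal A$. Let $T(x)$ be any set of at most $k$ features, chosen as a function of $x$. Draw $x\sim\mathcal D$, and if $x\in A$, obtain $y$ by resampling each feature outside $I(x)\cup T(x)$ independently with probability $\frac15$. Then*

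$$
\Pr[x\in A,\ y\in U]\le3e^{-\gamma_0k}.
$$

*Proof.* Take $\zeta=\min\{\frac12,\frac14\ln(b/b_0)\}$, choose $t$ as above, and set $\theta(u)=\frac45e^{-\psi(u)}$. By (6), this choice is admissible.

Fix $x\in A$ with $\Psi(x)\le(\frac12+\zeta)k\le k$. Let $N_x$ be the product distribution on instructions that describes the resampling in the statement. For instructions $\omega\sim N_x$,

$$
\ln\frac{N_x(\omega)}{Q_x(\omega)}=|T(x)\setminus I(x)|\ln\tfrac54+\Psi(x)+\sum_{i\notin I(x)\cup T(x)}Y_i .\tag{8}
$$

Here $Y_i=0$ for "keep", and $Y_i=-\psi_i-\ln Z_i(a)$ for "write $a$", where $Z_i(a)=5(1-\theta_iL_i(a))$. Since $x$ is fixed, the $Y_i$ are independent.

**Means.** The function $L\mapsto-\ln(1-\theta_iL)$ is convex and vanishes at $0$. Moreover, $0\le L_i\le1+u_i$ and $\mathbb E_aL_i(a)=1$. Hence, using (6),

$$
\mathbb E_a\big[-\ln(1-\theta_iL_i(a))\big]\le\frac{-\ln\big(1-\theta_i(1+u_i)\big)}{1+u_i}\le\ln5+\psi_i .
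$$

Thus $\mathbb EY_i\le0$.

**Fluctuations.** We have $\theta_i(1+u_i)\le\frac85e^{-1/2}<\frac{34}{35}$, so $\frac17\le Z_i\le5$. If $\psi_i\ge2$, then $Y_i\le0$ always, and we may discard this term. Otherwise $|Y_i|\le4$. Also,

$$
\mathbb E_a|L_i-1|=2\,\mathbb E_a(L_i-1)_+\le2\min\{u_i,1\}\le4\psi_i .
$$

Since $Z_i-1=4(1-e^{-\psi_i}L_i)$, this gives $\mathbb E_a|Z_i-1|\le20\psi_i$. Using $|\ln Z_i|\le7|Z_i-1|$, we obtain

$$
\mathbb EY_i^2\le4\,\mathbb E|Y_i|\le\tfrac45(\psi_i+140\psi_i)\le120\psi_i .
$$

The retained terms therefore have total variance at most $120k$, and each differs from its mean by at most $8$. Bernstein's inequality gives

$$
\Pr\Big[\sum_iY_i>\zeta k\Big]\le e^{-\zeta^2k/250}.
$$

**Change of measure.** Outside this event, (8) gives $N_x(\omega)\le b_0^ke^{2\zeta k}Q_x(\omega)$. Hence

$$
N_x(y\in U)\le b_0^ke^{2\zeta k}\,Q_x(y\in U)+e^{-\zeta^2k/250}.
$$

Averaging over $x$ and applying (2) and (7),

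$$
\Pr[x\in A,\ y\in U]\le(b_0/b)^ke^{3\zeta k}+e^{-\zeta^2k/250}+e^{-\gamma_1k}.
$$

The first term is at most $e^{-\zeta k}$. So $\gamma_0=\min\{\gamma_1,\zeta^2/250\}$ works. $\square$

### E.4 Bounding the conflict mass

The case $\delta=1$ was treated in Appendix C. Otherwise put $K=\log_b\frac1{1-\delta}\ge k$. We use Lemma 4 with $K$ in place of $k$.

Fix a colouring $\chi$ and let $g=\chi\circ f$. For $j\in\{0,1\}$, let $\mathcal A_j$ list the cubes of the inputs of colour $j$, with union $A_j$. Each $C\in\mathcal A_j$ satisfies $\mathcal D(g\ne j\mid C)\le b^{-K}$. Let $I_j(x)$ be the fixed set of the first cube of $\mathcal A_j$ containing $x$, or $\emptyset$ if there is none.

Obtain $y$ from $x\sim\mathcal D$ by resampling each feature outside $I_0(x)\cup I_1(x)$ with probability $\frac15$. Lemma 4 applies to this same experiment for both values of $j$, with $\mathcal A=\mathcal A_j$, $T=I_{1-j}$ and $U=\{g\ne j\}$. Therefore

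$$
\mathcal D(A_0\cap A_1)\le\Pr[x\in A_0,\ g(y)=1]+\Pr[x\in A_1,\ g(y)=0]\le6e^{-\gamma_0K}.
$$

The right side equals $6(1-\delta)^\gamma$ for $\gamma=\gamma_0/\ln b$. Proposition 1 gives the bound on the gap. $\square$

## F Proof of Theorem 3

For an integer $h$ and a Boolean function $g$, put $\Delta=\lfloor h^{2/3}\rfloor$. Write inputs as $x=(x',x'')$, where $x'\in\{0,1\}^{2h}$ has Hamming weight $|x'|$. Define

$$
f_{h,g}(x)=\begin{cases}1&\text{if }|x'|>h+\Delta,\\0&\text{if }|x'|<h-\Delta,\\g(x'')&\text{otherwise.}\end{cases}
$$

**Local reasons.** If $f_{h,g}(x)=1$, then $x'$ has at least $h-\Delta$ ones. Fix that many. The prediction can then change only if at most $2\Delta$ of the other $h+\Delta$ bits of $x'$ are ones. This has probability at most

$$
(h+\Delta+1)^{2\Delta}\,2^{-h-\Delta}=2^{-h+o(h)}.\tag{9}
$$

The case $f_{h,g}(x)=0$ is symmetric. These reasons do not involve $g$.

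**Global reasons.** By Hoeffding's inequality, $f_{h,g}(x)=g(x'')$ except with probability at most $2e^{-\Delta^2/h}$. Suppose that resampling any single bit changes $g$ with probability at most $\tau$. Resampling the bits of $S$ one at a time gives

$$
v^g_{\rm con}(S)\le4e^{-\Delta^2/h}+\tau|S|.\tag{10}
$$

Take $h=k$ so large that (9) is at most $b^{-k}$ and $4e^{-\Delta^2/h}\le\epsilon/2$. Let $g$ be the majority of an odd number $r\ge(2m/\epsilon)^2$ of bits, so that $\tau\le1/\sqrt r$. Then (10) is at most $\epsilon$ for $|S|\le m$. Complementing all bits flips the prediction, so the classes are balanced and $v^g_{\rm con}([n])=\frac12$. $\square$

## G Proof of Proposition 3

**Part 1.** Suppose two cubes of opposite colours intersect. Their intersection occupies at least a $2^{-k}$ fraction of each. One colour takes at least half of the intersection. The cube of the other colour then has error probability at least $2^{-k-1}$, a contradiction.

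**Part 2, upper bound.** Let the reasons for class $0$ be exact. As in Appendix E.4, enlarge $k$ so that $1-\delta=b^{-k}$. Apply Appendices E.1 and E.2 to $\mathcal A_1$, with

$$
U=f^{-1}(0),\qquad\theta(u)=\frac1{1+u},\qquad\zeta=\min\big\{\tfrac12,\tfrac14\ln(b/2)\big\}.
$$

The tangent to $\ln(1+u)$ at $u=1$, together with $\ln2>\frac12$, gives $\ln(1+u)\le\ln2-\frac12+\psi(u)$.

Let $x\in A_0\cap A_1$ satisfy $\Psi(x)\le(\frac12+\zeta)k$. Keeping all features of $I_0(x)$ forces $y\in U$. Hence

$$
Q_x(y\in U)\ge\prod_{i\in I_0(x)\setminus I_1(x)}\frac1{1+u_i}\ge2^{-k}e^{-\zeta k}.
$$

By (2) and (7),

$$
\mu(R)\le e^{-\gamma_1k}+(2/b)^ke^{2\zeta k}\le e^{-\gamma_1k}+e^{-2\zeta k},
$$

which has the required form.

**Part 2, lower bound.** Choose $\xi>0$ with $b^{1+\xi}<2$, and let $w=\lceil\xi h\rceil$. Let $g=0$ exactly when one of $2^w$ disjoint blocks of $w$ uniform bits is all ones. Consider the model $f_{h,g}$ of Appendix F.

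Every input of class $0$ has an exact reason. If $|x'|<h-\Delta$, take $h+\Delta+1$ zeros of $x'$. Otherwise, take $h-\Delta$ zeros of $x'$ and an all-ones block. For class $1$, use the reasons of Appendix F. All these reasons have size at most $k=h+\Delta+1+w$. By (9), their error is at most $b^{-k}$ for large $h$.

As $h$ grows, $v^g_{\rm con}([n])\to\frac2e(1-\frac1e)>0.46$, while (10) holds with $\tau=2^{-w}$. Gap $\frac14$ therefore requires at least $2^w/5=2^{\Omega(k)}$ features. $\square$

## H Proof of Theorem 4

Each value is the mean of an indicator that can be sampled with two evaluations of $f$. There are at most $n^2$ estimates. By Hoeffding's inequality, $O(k^4\epsilon^{-4}\log(2n/\beta))$ fresh samples per estimate make all of them accurate with probability at least $1-\beta$. Assume this event.

Let $d=\operatorname{gap}(S)-4\mu(R)\le1$ for the current set $S$, and suppose $d\ge\epsilon$. Put $m=\lceil k^2/(2d)\rceil\le k^2/d$. By Proposition 1 and monotonicity,

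$$
v^g_{\rm con}(S\cup S_m)-v^g_{\rm con}(S)\ge d/2 .
$$

By submodularity, some feature has marginal gain at least $d/(2m)\ge d^2/(2k^2)$. The chosen feature loses at most $\epsilon^2/(4k^2)$ against the best one, so it gains at least $d^2/(4k^2)$.

Thus, while $d$ remains at least $\epsilon$, each round increases $1/d$ by at least $1/(4k^2)$. This cannot continue for $\lceil4k^2/\epsilon\rceil$ rounds. Since the gap never increases, the returned set has $d<\epsilon$. If the algorithm stops earlier with $S=[n]$, its gap is zero. $\square$
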